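# Near-Optimal Design and Maintenance of Line Replaceable Units with Ageing Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Line Replaceable Unit (LRU) is a group of parts that is exchanged as a whole. The known integrality theory for choosing LRUs needs superadditive failure rates, which rules out wear. We study parts with independent lifetimes whose cumulative hazards grow at least like a fixed power of age. We choose the LRUs together with the replacement policy, and compare with the best design under the best policy that observes ages and failures. One linear program and randomized rounding give an $O(\log n)$-approximation for $n$ parts. Suppose also that cumulative hazards grow at most like $t^\beta$, and that each connection has to be broken for at most $\rho$ individual parts. The factor then improves to $O(\beta+\log\log 2\rho+(\log 2\rho)^{1-1/\beta})$. For bounded $\beta$ and $\rho$ we thus obtain a constant factor, also for the original run-to-failure objective. Under the Small-Set Expansion Hypothesis, the optimal cost of the joint problem cannot be approximated within a constant if either bound is dropped. Finally, the set partitioning relaxation of the run-to-failure problem loses its integrality under wear, but its gap is at most $(\rho+3)/\ln 2$.

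## 1. Introduction

Bearings, seals and pumps fail more often as they grow older. When such a part stops a train or a production line, the operator usually exchanges a larger assembly around it, called a Line Replaceable Unit (LRU). Large LRUs can be quick to take out but are expensive to buy. Small LRUs are cheap but may be buried under other parts.

Driessen et al. (2023) model this trade-off with a connection graph and a precedence graph. They prove that the linear relaxation of their set partitioning formulation has an integer optimum, and they generate columns by integer programming. Their proof requires that an LRU fail at least as often as its pieces would together. This holds for exponential lifetimes, and they regard additive rates as a good approximation in other cases.

Wear changes the problem in two ways. First, exchanging an LRU also renews its working parts, so that grouping parts can reduce the number of failures. Integrality then fails, and additive rates can give a design that is worse than optimal by a polynomial factor (Section 2.1). Second, it can pay to replace a working LRU while the system is open anyway. The value of a design therefore depends on a control problem whose state contains the ages of all LRUs. We ask whether the design and the control can be optimized together with a guarantee.

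The question belongs to maintenance with structural dependence (Thomas, 1986; Nicolai and Dekker, 2008). Parada Puig and Basten (2015) select LRUs from a given product tree. Opportunistic replacement of given components goes back at least to Radner and Jorgenson (1963). Larger systems have been treated by rollout (Sun et al., 2008) and genetic algorithms (Boujarif et al., 2023). The closest guarantees that we know are those of Levi et al. (2014), who approximate maintenance schedules for given components with deterministic life limits. We know of no earlier guarantee for choosing the units under random wear.

A second stream of work supplies our tools. Power-of-two periods come from inventory theory (Roundy, 1985). Our size constraints are spreading constraints, with which Even et al. (1999) approximate size-bounded graph partitioning within a logarithmic factor. We use the random partitions of Calinescu et al. (2005), analysed by volume ratios as in Fakcharoenphol et al. (2004) and Mendel and Naor (2007). Choosing a scale from local volume is related to Krauthgamer et al. (2005). These tools bound the probability that a connection is cut. We must also bound the total failure rate of all LRUs that need the connection. To get below the logarithm, we give longer periods to LRUs in regions of little hazard, where cuts are most likely.

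Our contributions are as follows.

(i) We reduce the joint problem, up to a constant factor, to choosing a partition and one period per LRU.

(ii) We approximate the joint problem in polynomial time within $O(\log n)$. For Weibull lifetimes with a fixed shape $\beta>1$, the factor is $O((\log n)^{1-1/\beta})$. It is constant if, in addition, each connection is needed for a bounded number of parts.

(iii) We bound the gap of the set partitioning relaxation for every monotone failure rate function.

(iv) We show, under the Small-Set Expansion Hypothesis, that neither restriction behind the constant factor can be dropped. We also show that the run-to-failure problem has no approximation scheme for any Weibull shape $\beta>1$, unless P = NP.

Section 2 gives the model and the main theorem, which Sections 3 and 4 prove. Section 5 treats the set partitioning formulation, Section 6 treats hardness, and Section 7 concludes.

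## 2. Model

### 2.1 An illustrative example

Consider a ring of $n$ identical parts without precedence relations. Breaking a connection costs 1. Lifetimes are independent and Weibull with shape 2 and mean 1, so an LRU with $k$ parts fails at rate $\sqrt k$.

Let each part cost $3/n$, with $n\ge4$. Under additive rates, the optimal design makes every part an LRU. Its true cost per time unit is $2n+3$, whereas the whole ring as one LRU costs $3\sqrt n$.

Next, let $n=9$ and let each part cost 1. An LRU with $k<9$ parts costs at least $(2+k)/\sqrt k$ per part, and the whole ring costs 3 per part. Only adjacent pairs attain the minimum $2\sqrt2$. The relaxation uses every adjacent pair with weight $1/2$, but nine parts cannot be partitioned into pairs. Hence no optimum of the relaxation is integer.

### 2.2 A generic model

**The system.** We use the system description of Driessen et al. (2023). The connection graph $G=(V,E)$ has $n$ parts, purchase costs $\ell(v)>0$ and breaking costs $w(e)>0$. Both costs extend additively to sets. The precedence graph $D=(E,A)$ is acyclic. An arc $(b,e)$ means that $e$ must be broken before $b$, and arcs only join connections that share a part.

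Let $H(b)$ consist of the connections reachable from $b$ in $D$, including $b$. Let $B(Q)$ consist of the connections with exactly one end in $Q$. Removing $Q$ requires breaking $\Gamma(Q)=\bigcup_{b\in B(Q)}H(b)$. A *design* $S$ is a partition of $V$ into LRUs.

Let $U_e$ be the set of ends of all connections $b$ with $e\in H(b)$. A set *splits* $U_e$ if it contains some but not all of its members.

**Lemma 1.** *We have $e\in\Gamma(Q)$ if and only if $Q$ splits $U_e$.*

*Proof.* Each $b$ with $e\in H(b)$ has a path to $e$ in $D$, and consecutive connections on this path share a part. These connections $b$ therefore form a connected graph on $U_e$. One of them lies in $B(Q)$ exactly when $Q$ splits $U_e$. ∎

Thus $U_e$ is the set of parts whose individual removal requires breaking $e$. The *span* of the system is $\rho=\max\{2,\max_e|U_e|\}$. Without precedence relations, $\rho=2$.

**Lifetimes.** All lifetimes are independent. A new part $v$ survives to age $t$ with probability $\exp(-\Lambda_v(t))$. The cumulative hazard $\Lambda_v$ is the integral of a hazard rate, is finite, and is not identically zero. Write $\Lambda_Q=\sum_{v\in Q}\Lambda_v$. We fix $\alpha\in(0,1]$ and assume that
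$$\Lambda_v(t)/t^\alpha\ \text{ is nondecreasing for every } v. \tag{1}$$
A number $\beta\ge1$ is a *shape bound* if
$$\Lambda_v(t)/t^\beta\ \text{ is nonincreasing for every } v. \tag{2}$$
We put $\beta=\infty$ if no shape bound is given.

Increasing hazard rates satisfy (1) with $\alpha=1$. Weibull lifetimes with arbitrary scales and with shapes in $[\alpha,\beta]$ satisfy both conditions. So do sums of such hazards, which include bathtub curves.

**Objectives.** If $Q$ is replaced only when it fails, it fails at rate $\lambda(Q)=1/\int_0^\infty\exp(-\Lambda_Q(t))\,dt$. The objective of Driessen et al. (2023) is then
$$\pi(S)=\sum_{Q\in S}\omega(Q),\qquad \omega(Q)=\lambda(Q)\big(w(\Gamma(Q))+\ell(Q)\big).$$
We denote its minimum by $\pi^*$.

We extend this model with joint replacements. An *intervention* instantly renews any collection $\mathcal R\subseteq S$, at cost
$$w\Big(\bigcup_{Q\in\mathcal R}\Gamma(Q)\Big)+\sum_{Q\in\mathcal R}\ell(Q).$$
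A *policy* must renew a failed LRU at once, and may intervene at any other time. It may randomize and use the entire history of failures and interventions. It has no other information on remaining lifetimes. The system starts new, and the cost of a policy is the lower limit of its expected cost per time unit. Let $C^*$ be the infimum over all designs and policies. Running to failure is a policy, so $C^*\le\pi^*$.

A *periodic policy* assigns to each LRU a period $t_Q\in\{2^j:j\in\mathbb Z\}$. It renews $Q$ at all multiples of $t_Q$, together with the other LRUs that are then due. It also renews $Q$ alone whenever $Q$ fails.

**Theorem 2.** *Assume (1), and let*
$$\kappa=\min\Big\{\ln 2n,\ \ \beta+\ln\ln2\rho+(\ln2\rho)^{1-1/\beta}\Big\}.$$
*A randomized polynomial-time algorithm finds a design $S$ and a periodic policy with expected cost $O(\kappa)\,C^*$. The design also satisfies $\mathbb E\,\pi(S)=O(\rho\kappa)\,\pi^*$. The hidden constants depend only on $\alpha$, and the degree of the running time does not depend on $\beta$ or $\rho$.*

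**Remark 1.** The input contains $\beta$, rational costs, and rationals $\tau^-,\tau^+>0$ with $\Lambda_v(\tau^-)\le1\le\Lambda_v(\tau^+)$ for all $v$. It also contains the values $\Lambda_v(t)$ on the polynomial-size grid $\mathcal T$ of Section 3. We treat these values and the thresholds in Section 4.2 as exact. Rounding them down to rationals within a factor two changes only the constants.

## 3. Periodic policies

For a design $S$ with periods $\mathbf t=(t_Q)$, define
$$\Psi(S,\mathbf t)=\sum_{Q\in S}\frac{\ell(Q)}{t_Q}+\sum_{e\in E}w(e)\Bigg(\max_{Q\in S:\,e\in\Gamma(Q)}\frac1{t_Q}+\sum_{Q\in S:\,e\in\Gamma(Q)}\frac{\Lambda_Q(t_Q)}{t_Q}\Bigg).$$
An empty maximum is zero. The three terms represent purchases, planned disassembly, and disassembly after failures.

Let $\Psi^*$ be the infimum of $\Psi$ over all designs and power-of-two periods with $\Lambda_Q(t_Q)\le1$ for all $Q$. Put $c_\alpha=1+\int_1^\infty\exp(1-s^\alpha)\,ds$, so that $c_1=2$.

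**Theorem 3.** *Assume (1).*

*(a) If $\Lambda_Q(t_Q)\le2$ for all $Q\in S$, then the periodic policy costs at most $9\Psi(S,\mathbf t)$, and $\pi(S)\le8\rho\,\Psi(S,\mathbf t)$.*

*(b) We have $\Psi^*\le24c_\alpha C^*$.*

*Proof.* (a) The periods divide one another, so the first two terms of $\Psi$ equal the cost of planned interventions. Write $h=\Lambda_Q(t_Q)$. The probability of at least $k$ failures of $Q$ in one period is at most $(1-\exp(-h))^k$. The expected number of failures per period is thus at most $\exp(h)-1\le4h$. Failures therefore cost at most eight times the first term of $\Psi$ plus four times the third.

For the second claim, $1/\lambda(Q)\ge t_Q\exp(-2)\ge t_Q/8$. By Lemma 1, each connection lies in $\Gamma(Q)$ for at most $\rho$ LRUs.

(b) Take a design $S$ and a policy of finite cost $C$. Each $Q$ is renewed at rate at least $\lambda(Q)$, so $C>0$. Count the initial installation as an intervention, and choose a horizon $T$ on which the expected cost is at most $2CT$.

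Let $a_QT$ and $b_QT$ be the expected numbers of installations and failures of $Q$ in $[0,T]$. Each installation of $Q$ requires all of $\Gamma(Q)$. Almost surely no two failures coincide, so each failure has its own intervention. Hence
$$\sum_Q\ell(Q)a_Q+\sum_e w(e)\max_{Q:\,e\in\Gamma(Q)}a_Q\le2C,\qquad \sum_Q w(\Gamma(Q))\,b_Q\le2C. \tag{3}$$

Fix $Q$. Let $s_k$ be the time for which its $k$-th copy is in service during $[0,T]$, so $\sum_k s_k=T$. Given the history, a copy of age $s$ fails with intensity $\Lambda_Q'(s)$. Therefore
$$b_QT=\mathbb E\sum_k\Lambda_Q(s_k).$$

Let $\tau$ satisfy $\Lambda_Q(\tau)=1$, and put $\bar s_k=\min\{s_k,\tau\}$. By (1), a copy that reaches age $\tau$ has expected remaining life at most
$$\int_\tau^\infty\exp\big(1-(s/\tau)^\alpha\big)\,ds=(c_\alpha-1)\tau.$$
Thus $\mathbb E(s_k-\bar s_k)\le(c_\alpha-1)\tau\,\mathbb P(s_k\ge\tau)\le(c_\alpha-1)\mathbb E\bar s_k$. It follows that $\bar T:=\mathbb E\sum_k\bar s_k\ge T/c_\alpha$.

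Consider the probability measure on $(0,\tau]$ that gives a set $I$ the mass $\mathbb E\sum_k\bar s_k\mathbf 1[\bar s_k\in I]/\bar T$. Under it, $1/s$ has mean at most $c_\alpha a_Q$, and $\Lambda_Q(s)/s$ has mean at most $c_\alpha b_Q$. By Markov's inequality, some $s\le\tau$ is within a factor three of both bounds. Round it down to a power of two $t_Q$. Then
$$\Lambda_Q(t_Q)\le1,\qquad 1/t_Q\le6c_\alpha a_Q,\qquad \Lambda_Q(t_Q)/t_Q\le6c_\alpha b_Q.$$
With (3), this gives $\Psi(S,\mathbf t)\le24c_\alpha C$. ∎

Only polynomially many periods matter. Condition (1) gives $\Lambda_V(n^{-1/\alpha}\tau^-)\le1$, so the design $\{V\}$ shows that $\Psi^*\le\Psi_0:=2n^{1/\alpha}\ell(V)/\tau^-$. In any feasible solution of value at most $\Psi_0$, all periods lie in $[\min_v\ell(v)/\Psi_0,\ \tau^+]$. Let $\mathcal T$ be the set of powers of two in this interval. Then $\Psi^*$ is attained with periods in $\mathcal T$.

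## 4. Linear programming formulation

For $t\in\mathcal T$, we use the following nonnegative variables.

- $y^t_{uv}=y^t_{vu}$ indicates that $u$ and $v$ lie in one LRU of period $t$. We write $x^t_v=y^t_{vv}$.
- $k^t_{ev}$ indicates that the LRU of $v$ has period $t$ and splits $U_e$.
- $z^t_e$ indicates that some LRU of period $t$ splits $U_e$.

The program (LP) minimizes
$$\sum_{t\in\mathcal T}\frac1t\Big(\sum_v\ell(v)x^t_v+\sum_e w(e)z^t_e+\sum_{e,v}w(e)\Lambda_v(t)k^t_{ev}\Big)$$
subject to $\sum_t x^t_v=1$ for all $v$ and, for each $t$,
$$y^t_{ua}+y^t_{av}-x^t_a\le y^t_{uv}\le x^t_v\qquad(u,v,a\in V), \tag{4}$$
$$\sum_u\Lambda_u(t)\,y^t_{uv}\le x^t_v\qquad(v\in V), \tag{5}$$
$$y^t_{uv}-y^t_{u'v}\le k^t_{ev}\le z^t_e\qquad(e\in E,\ u,u'\in U_e,\ v\in V). \tag{6}$$

The indicators of a solution attaining $\Psi^*$ are feasible. A sum of distinct powers of two is at most twice its largest term, so the optimal value satisfies
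$$\mathrm{LP}\le2\Psi^*. \tag{7}$$
We fix an optimal solution for the rest of this section.

### 4.1 Geometry of a fractional solution

Fix $t$ and omit it from the notation. On the parts with $x_v>0$, define
$$d(u,v)=1-\frac{y_{uv}}{\max\{x_u,x_v\}}.$$
Let $N(v,r)$ be the closed ball of radius $r$ around $v$, and write $\mu(X)=\Lambda_X(t)$.

**Lemma 4.** *(a) The function $d$ is a pseudometric.*

*(b) We have $\mu(N(v,1/2))\le2$.*

*(c) For $u,u'\in U_e$ we have $|x_u-x_{u'}|\le z_e$. If $x$ is positive on $U_e$, then $\operatorname{diam}(U_e)\cdot\min_{u\in U_e}x_u\le z_e$.*

*Proof.* (a) Clearly $d$ is symmetric, $d(v,v)=0$, and $0\le d\le1$. For the triangle inequality, assume $x_u\ge x_v$ and $d(u,a)+d(a,v)<1$. Put $m=\max\{x_u,x_a\}$. Then $y_{ua}=(1-d(u,a))m$ and $x_a-y_{av}\le d(a,v)m$. By (4),
$$y_{uv}\ge\big(1-d(u,a)-d(a,v)\big)m\ge\big(1-d(u,a)-d(a,v)\big)x_u.$$

(b) Each $u$ in the ball has $y_{uv}\ge x_v/2$. Apply (5).

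(c) Taking $v=u$ in (6), and then exchanging $u$ and $u'$, gives $\max\{x_u,x_{u'}\}-y_{uu'}\le z_e$. Both claims follow, because $y_{uu'}\le\min\{x_u,x_{u'}\}$. ∎

### 4.2 Rounding procedure

Each part receives a base period $t$ and a class $i\ge0$. The pair $(t,i)$ is its *type*. Class $i$ has a radius $R_i=32^{-i}/2$, a period multiplier $M_i$ and a hazard limit $\sigma_i$, with $M_0=1$ and $\sigma_0=2$. There is one variant for each expression in $\kappa$, and we run the one whose expression is smaller.

**Variant I.** All parts have class 0. Put $\nu(v)=1$ and $g_0=\ln n$. Below, read $M_0^\beta$ and $L^{\beta-1}$ as 1.

**Variant II** (finite $\beta$). Let $L\ge1$ be the largest power of two with $L^\beta\le\ln2\rho$. Put
$$M_1=L,\quad\sigma_1=\frac2{L^\beta},\qquad\text{and}\qquad M_i=64^iL,\quad\sigma_i=\frac1{\rho M_i^\beta}\quad(i\ge2).$$
Let $g_i=\ln(\sigma_i/\sigma_{i+1})$. At base period $t$, put $\nu(v)=\Lambda_v(t)$.

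In both variants, $\nu$ extends additively to sets. The random choices below are independent, and distances and measures refer to the base period concerned.

1. Draw $\theta$ uniformly from $(0,1)$. The base period $t(v)$ is the least $t$ with $\sum_{t'\le t}x^{t'}_v\ge\theta$. Thus $\mathbb P(t(v)=t)=x^t_v$.
2. In Variant II, draw $\xi$ uniformly from $[1,2]$. The class of $v$ is the least $i\ge0$ with $\mu(N(v,\xi R_{i+1}))>\sigma_{i+1}$.
3. Draw $\gamma$ uniformly from $[1/8,1/4]$. For each $t$, give each part $a$ with $x^t_a>0$ an exponential clock of rate $\nu(a)$. A part $v$ of type $(t,i)$ chooses as its *centre* the member of $N(v,\gamma R_i)$ whose clock rings first.
4. Parts with the same type $(t,i)$ and the same centre form one LRU, with period $M_it$.

In Variant II, (2) gives $\Lambda_v(t)\ge(t/\tau^+)^\beta>0$. Hence the class exists and is $O(1+\log(\tau^+/t))$, and the procedure takes polynomial time.

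Every part $v$ of class $i$ satisfies
$$\mu(N(v,R_i))\le\sigma_i,\qquad \ln\frac{\nu(N(v,R_i))}{\nu(N(v,R_i/16))}\le g_i. \tag{8}$$
The first inequality follows from Lemma 4(b) for $i=0$, and from the minimality of $i$ otherwise. The second is immediate in Variant I. In Variant II it follows from the first and from $\xi R_{i+1}\le R_i/16$.

An LRU $Q$ of type $(t,i)$ has diameter at most $R_i/2$. Thus (8), together with (2) when $i\ge1$, gives
$$\Lambda_Q(t_Q)\le M_i^\beta\sigma_i=\begin{cases}2,&i\le1,\\1/\rho,&i\ge2.\end{cases} \tag{9}$$
In particular, Theorem 3(a) applies to the output.

### 4.3 Cost of the rounded design

We first bound planned disassembly. Let $I^{t,i}_e$ indicate that some LRU of type $(t,i)$ splits $U_e$. Define
$$\Xi_e=\sum_{t,i}\frac{I^{t,i}_e}{M_it},\qquad \Theta=\sum_i\frac{32^i(1+g_i)}{M_i}.$$
The maximum for $e$ in $\Psi$ is at most $\Xi_e$.

**Lemma 5.** *We have $\mathbb E\,\Xi_e\le(12+160\Theta)\sum_t z^t_e/t$.*

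*Proof.* Fix $t$. Put $W=\{v:t(v)=t\}$ and $Z_t=\sum_{t'\le t}z^{t'}_e$. The values of $\theta$ that put a part in $W$ form an interval. By Lemma 4(c), each endpoint of this interval varies by at most $Z_t$ over $U_e$. So $W$ splits $U_e$ with probability at most $2Z_t$.

If $W$ does not split $U_e$, then $I^{t,i}_e=1$ requires $U_e\subseteq W$. This event depends only on $\theta$ and has probability at most $\min_{u\in U_e}x_u$. Condition on it, and let $\Delta=\operatorname{diam}(U_e)$. There are two ways to have $I^{t,i}_e=1$.

*Some, but not all, members of $U_e$ have class $i$.* Then they disagree on the test $\mu(N(v,\xi R_j))>\sigma_j$ for some $1\le j\le i+1$. The least radius at which a ball around $v$ has measure above $\sigma_j$ varies by at most $\Delta$ over $U_e$. Test $j$ therefore gives disagreement with probability at most $\Delta/R_j$. The sum over $j$ is at most $64\Delta/R_i$.

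*All members have class $i$, but their centres differ.* Condition also on $\xi$. We show that the probability is at most $16(1+g_i)\Delta/R_i$, so we may assume $\Delta\le R_i/16$.

Fix $u\in U_e$, and put $\phi(r)=\ln\nu(N(u,r))$. Given $r=\gamma R_i$, suppose that the first clock in $N(u,r+\Delta)$ belongs to $N(u,r-\Delta)$. Then all members of $U_e$ choose that centre. This fails with probability
$$1-\exp\big(\phi(r-\Delta)-\phi(r+\Delta)\big)\le\phi(r+\Delta)-\phi(r-\Delta).$$
Since $\phi$ is nondecreasing, (8) gives
$$\frac8{R_i}\int_{R_i/8}^{R_i/4}\big(\phi(r+\Delta)-\phi(r-\Delta)\big)\,dr\le\frac{16\Delta}{R_i}\big(\phi(R_i)-\phi(R_i/16)\big)\le\frac{16g_i\Delta}{R_i}.$$

Together, the two cases have conditional probability at most $80(1+g_i)\Delta/R_i$. By Lemma 4(c),
$$\mathbb E\,I^{t,i}_e\le2Z_t+160\cdot32^i(1+g_i)\,z^t_e.$$
Divide by $M_it$ and sum, using $\sum_i1/M_i\le3$ and $\sum_tZ_t/t\le2\sum_tz^t_e/t$. ∎

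Next we bound disassembly after failures. Many LRUs may need the same connection, and their failure rates add up. We show that their parts are either paid for by (LP) or have little hazard in total.

**Lemma 6.** *We have*
$$\mathbb E\sum_{Q:\,e\in\Gamma(Q)}\frac{\Lambda_Q(t_Q)}{t_Q}\le2\,\mathbb E\,\Xi_e+128L^{\beta-1}\sum_{t,v}\frac{\Lambda_v(t)k^t_{ev}}t.$$

*Proof.* Fix an outcome and a type $(t,i)$ with $I^{t,i}_e=1$. At most $\rho$ LRUs meet $U_e$. If $i\ge2$, this type therefore contributes at most $1/(M_it)$, by (9).

Let $i\le1$. Call $v$ *paid at $t$* if $x^t_v<128k^t_{ev}$. Among the members of $U_e$ of type $(t,i)$, choose $u_0$ with the least value of $x$. Let $v$ be an unpaid part in an LRU of this type that contains some $u\in U_e$. We have $d(u,v)\le R_i/2$ and $1/128\le R_i/2$. By (6),
$$y_{u_0v}\ge y_{uv}-\frac{x_v}{128}\ge(1-R_i)\max\{x_u,x_v\}\ge(1-R_i)\max\{x_{u_0},x_v\}.$$
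All such parts $v$ thus lie in the single ball $N(u_0,R_i)$. By (8), they contribute at most $M_i^\beta\sigma_i/(M_it)=2/(M_it)$ in total.

The contributions so far sum to at most $2\Xi_e$. It remains to count paid parts of class at most 1. Such a part contributes at most $\Lambda_v(M_it)/(M_it)\le L^{\beta-1}\Lambda_v(t)/t$. A part that is paid at $t$ receives base period $t$ with probability $x^t_v<128k^t_{ev}$. Taking expectations completes the proof. ∎

*Proof of Theorem 2.* The period of $v$ is at least $t(v)$. So the purchase term of $\Psi$ has expectation at most $\sum_{t,v}\ell(v)x^t_v/t$. Lemmas 5 and 6 then give
$$\mathbb E\,\Psi(S,\mathbf t)=O(\Theta+L^{\beta-1})\cdot\mathrm{LP}.$$

In Variant I, $\Theta=1+\ln n$. In Variant II,
$$g_0\le\ln\ln2\rho,\qquad g_1=\ln2\rho+2\beta\ln64,\qquad g_i=\beta\ln64\quad(i\ge2).$$
Hence $\Theta=O(\beta+\ln\ln2\rho+(\ln2\rho)/L)$. By the choice of $L$, both $L^{\beta-1}$ and $(\ln2\rho)/L$ are at most $2(\ln2\rho)^{1-1/\beta}$.

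By (7) and Theorem 3(b), $\mathbb E\,\Psi(S,\mathbf t)=O(\kappa)\,C^*$. Theorem 3(a) and $C^*\le\pi^*$ give both claims. ∎

The proof also shows that the value of (LP) estimates $C^*$ within a factor $O(\kappa)$.

## 5. Set partitioning formulation

We return to the run-to-failure problem. The relaxation LPM of Driessen et al. (2023) minimizes $\sum_Q\omega(Q)p_Q$ over $p\ge0$, subject to $\sum_{Q\ni v}p_Q=1$ for all $v$. Its gap can be bounded without any shape bound. We only need that $\lambda$ is monotone, which holds because adding parts cannot delay the first failure.

The proof applies the rounding of Kleinberg and Tardos (2002) within groups of columns of similar failure rate. Gupta et al. (2019) apply that rounding to candidate components in a related way.

**Theorem 7.** *If $\lambda(Q')\le\lambda(Q)$ whenever $Q'\subseteq Q$, then $\pi^*\le\frac{\rho+3}{\ln2}\,\mathrm{LPM}$. Without precedence relations, this factor is below $7.22$.*

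*Proof.* Let $p$ be optimal. Draw $\zeta$ uniformly from $[0,1)$. Round $\lambda(Q)$ up to the next number $\bar\lambda(Q)=2^{j+\zeta}$ with $j\in\mathbb Z$, and call $j$ the level of column $Q$. Then $\mathbb E\bar\lambda(Q)=\lambda(Q)/\ln2$. We now condition on $\zeta$.

Draw $\theta$ uniformly from $(0,1)$. The level of a part $v$ is the largest $j$ for which the columns of level at least $j$ containing $v$ have total weight at least $\theta$. Give each column $Q$ an independent exponential clock of rate $p_Q$. Each part joins the earliest column of its own level that contains it.

Let $Q'\subseteq Q$ be the set of parts that join $Q$. The nonempty sets $Q'$ form a design, with $\lambda(Q')\le\bar\lambda(Q)$. For $v\in Q$ we have $\mathbb P(v\in Q')=p_Q$. So the expected purchase cost is at most $\sum_Q\bar\lambda(Q)\ell(Q)p_Q$.

Fix $e$. Let $\delta_j$ be the total weight of the level-$j$ columns that split $U_e$, and $a_j$ that of those containing $U_e$. The splitting columns produce, in expectation, at most $(\rho-1)\delta_j$ LRUs that meet $U_e$. Among the containing columns, only the earliest can receive a member of $U_e$. Its LRU splits $U_e$ only in the following two cases.

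- Some, but not all, members of $U_e$ have level $j$. As in Lemma 5, this has probability at most $\delta_j+2\sum_{j'>j}\delta_{j'}$.
- All members have level $j$, and the earliest level-$j$ column meeting $U_e$ splits it. This has probability at most $(a_j+\delta_j)\cdot\delta_j/(a_j+\delta_j)=\delta_j$.

The expected rate at which $e$ is broken is therefore at most
$$\sum_j2^{j+\zeta}\Big((\rho+1)\delta_j+2\sum_{j'>j}\delta_{j'}\Big)\le(\rho+3)\sum_{Q:\,e\in\Gamma(Q)}\bar\lambda(Q)p_Q.$$
Multiply by $w(e)$, sum over $e$, add the purchase cost, and average over $\zeta$. ∎

## 6. Limits of approximation

A constant factor is the most that one can expect for the run-to-failure problem, however mild the wear. The following theorem is proved in Appendix A.

**Theorem 8.** *Fix $\beta>1$. Unless P = NP, minimizing $\pi$ has no polynomial-time approximation scheme, even without precedence relations and with all lifetimes Weibull of shape $\beta$.*

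We next consider instances in which the shape or the span is unbounded. In a weighted graph, scale the weights so that the weighted degrees $\operatorname{vol}(v)$ sum to one. The *expansion* of $X$ is $w(B(X))/\operatorname{vol}(X)$.

The Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) states that for each $\eta>0$ there is $\delta>0$ for which the following is NP-hard: distinguish graphs with a set of volume $\delta$ and expansion at most $\eta$ from graphs in which all sets of volume $\delta$ have expansion at least $1-\eta$.

We use Theorem 3.5 of Raghavendra et al. (2012), with its Gaussian bound evaluated as in their Corollary 3.6. It gives a constant $c>0$ such that, for every integer $q\ge2$ and all sufficiently small $\varepsilon>0$, the hypothesis makes it NP-hard to distinguish:

- **Yes:** the vertices can be partitioned into $q$ sets of volume $1/q$, each with expansion at most $2\varepsilon$.
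- **No:** every $X$ with $0.3\le\operatorname{vol}(X)\le0.4$ has $w(B(X))\ge c\sqrt\varepsilon$.

**Theorem 9.** *Under the Small-Set Expansion Hypothesis, estimating $C^*$ within any constant factor is NP-hard in each of these cases:*

*(a) there are no precedence relations, and hazard rates are increasing;*

*(b) the span is unrestricted, and all lifetimes are Weibull with any fixed shape $\beta>1$.*

*Proof.* By Theorem 3, it suffices to prove this for $\Psi^*$. Take a graph as above, with $n\geq 3$ vertices, as the connection graph. Put $\ell(v)=\varepsilon\operatorname{vol}(v)$.

For (a), put $\Lambda_v(t)=q\operatorname{vol}(v)t+t^{\lceil\log_2n\rceil}$.

For (b), put $\Lambda_v(t)=q\operatorname{vol}(v)t^\beta$. Add two parts $h,h'$, each with volume zero, purchase cost $\varepsilon$ and cumulative hazard $t^\beta$. Add a connection $e_0=\{h,h'\}$ of cost $\varepsilon/q$. For each original part $v$, add a connection $\{v,h\}$ of cost $\varepsilon/n$ and an arc from it to $e_0$. Then $e_0\in\Gamma(Q)$ for every LRU other than the whole system.

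In the Yes case, use the given partition, with the extra LRU $\{h,h'\}$ in (b). Use period $1/2$ throughout. Then $\Lambda_Q(t_Q)\le2$ and $\sum_Q\big(w(\Gamma(Q))+\ell(Q)\big)\le9\varepsilon$. By both parts of Theorem 3, $\Psi^*=O(\varepsilon)$, with an absolute constant.

In the No case, suppose that some feasible solution has $\Psi\le K\varepsilon$, for a given constant $K\ge1$. The purchase term shows that the LRUs with $t_Q<1/(10K)$ have total volume at most $1/10$.

In (a), feasibility forces $t_Q\le T:=1$. In (b), put $T=(10K)^{1/(\beta-1)}$. An LRU with $t_Q>T$ cannot be the whole system. Through $e_0$, it adds at least $\varepsilon\operatorname{vol}(Q)t_Q^{\beta-1}$ to $\Psi$. Such LRUs therefore have total volume at most $1/10$.

The remaining LRUs have total volume at least $4/5$. Since $\Lambda_Q(t_Q)\le1$, each has volume at most $(10K)^b/q$, where $b=1$ in (a) and $b=\beta$ in (b). Choose $q$ so that this is at most $1/10$. Some union of them then has volume in $[0.3,0.4]$.

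Each original connection leaving this union is needed by an LRU of period at most $T$. Hence $\Psi\ge c\sqrt\varepsilon/T$, which exceeds $K\varepsilon$ for small $\varepsilon$. So $\Psi^*>K\varepsilon$ in the No case, and $K$ was arbitrary. ∎

## 7. Conclusions

We studied the choice of LRUs when parts age and disassembly can be shared. Under condition (1), one linear program yields a design and a fixed replacement calendar within a logarithmic factor of the best design under any adaptive policy. The factor is sublogarithmic for bounded shape, and constant when the span is bounded too. Under the Small-Set Expansion Hypothesis, neither bound alone suffices for a constant.

The constants in Theorem 2 are large, and we have not tested the algorithm numerically. Our benchmark excludes policies that use condition monitoring. For the run-to-failure objective, the guarantee has an extra factor $\rho$, so its approximability for large spans remains open.

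## Appendix A. Proof of Theorem 8

Minimum vertex cover in simple cubic graphs has no approximation scheme unless P = NP (Alimonti and Kann, 2000). Take such a graph with $m$ nodes and minimum cover size $k^*$. Note that $k^*\ge m/2$.

Fix an integer $K$ with $(2^{1/\beta}-1)K\ge3$. Take a small rational $\eta>0$ and a rational $\gamma\in[\eta^{1/\beta}/4,\ \eta^{1/\beta}/2]$. Constants in this appendix may depend on $\beta$.

Create parts $a_i,b_i$ for each node $i$, and a part $v_{ij}$ for each edge $ij$. Connect $a_i$ to $b_i$ at cost $3-\gamma$. Connect $v_{ij}$ to $b_i$ and to $b_j$ at cost 1 each. Put $\ell(a_i)=K$, and let all other parts cost $\eta$.

Let $\Lambda_v(t)=r_vt^\beta$, with $r_{a_i}=1$, $r_{v_{ij}}=\eta$ and $0<r_{b_i}\le\eta^\beta$. After rescaling time, $\lambda(Q)=(\sum_{v\in Q}r_v)^{1/\beta}$.

*From a cover to a design.* Assign each edge to one of its ends in a minimum cover. For $i$ in the cover, group $a_i$, $b_i$ and the parts of the edges assigned to $i$. This LRU has boundary cost 3 and failure rate at most $1+4\eta$. Make all other parts singletons. This gives
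$$\pi^*\le m(K+3-\gamma)+\gamma k^*+O(\eta m). \tag{10}$$

*From a design to a cover.* Call an LRU *major* if it contains some $a_i$. Let $C_0$ be the set of nodes $i$ for which $b_i$ lies in a major LRU. Let $E_0$ be the set of edges not covered by $C_0$. We obtain a cover of size at most $|C_0|+|E_0|$, and we claim that
$$\pi(S)\ge m(K+3-\gamma)+\gamma\big(|C_0|+|E_0|\big). \tag{11}$$

Charge $K+3-\gamma$ to each $a_i$. Charge $\gamma$ to each $b_i$ with $i\in C_0$, and to each $v_{ij}$ with $ij\in E_0$. We show that $\omega(Q)$ covers the charges in $Q$.

Let $Q$ be major, so $\lambda(Q)\ge1$. A charged $v_{ij}\in Q$ is paid for by its own connections, both of which lie in $B(Q)$. A part $b_j\in Q$ with $a_j\notin Q$ is paid for by $\{a_j,b_j\}$, with at least 1 left over. For the other charges there are three cases.

- If $Q$ contains $k\ge2$ parts $a_i$, purchases cost at least $2^{1/\beta}kK\ge k(K+3)$. This pays for each such $a_i$ and its $b_i$.
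- If $Q$ contains exactly one part $a_i$, and $b_i\notin Q$, then its purchase and $\{a_i,b_i\}$ pay for it.
- If $Q$ contains exactly one part $a_i$, and $b_i\in Q$, then each of the three paths $b_i,v_{ij},b_j,a_j$ leaves $Q$. Each supplies at least 1 not used above. With the purchase of $a_i$, this gives the required $K+3$.

Finally, let $Q$ be non-major with $k\ge1$ charged parts $v_{ij}$. Then $\lambda(Q)\ge2\gamma$. For each such part, the path $v_{ij},b_i,a_i$ leaves $Q$. A connection of cost 1 lies on at most one of these paths, and one of cost $3-\gamma$ on at most three. Thus $w(B(Q))\ge k/2$ and $\omega(Q)\ge\gamma k$. This proves (11).

By (10) and (11), a $(1+\varepsilon)$-approximate design gives a cover of size at most $k^*+O((\eta+\varepsilon)m/\gamma)$. Since $\beta>1$, we have $\eta/\gamma\to0$ as $\eta\to0$. Choosing first $\eta$ and then $\varepsilon$ small would give an approximation scheme for vertex cover in cubic graphs. ∎

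## References

Alimonti, P. and Kann, V. (2000). Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

Boujarif, A., Coit, D. W., Jouini, O., Zeng, Z. and Heidsieck, R. (2023). Opportunistic maintenance of multi-component systems under structure and economic dependencies: a healthcare system case study. *Proc. ICORES*.

Calinescu, G., Karloff, H. and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* 34.

Driessen, J., de Kruijff, J., Arts, J. and van Houtum, G.-J. (2023). Optimal design of line replaceable units. *Naval Research Logistics*, doi:10.1002/nav.22146.

Even, G., Naor, J., Rao, S. and Schieber, B. (1999). Fast approximate graph partitioning algorithms. *SIAM Journal on Computing* 28.

Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69.

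Gupta, A., Lee, E., Li, J., Manurangsi, P. and Włodarczyk, M. (2019). Losing treewidth by separating subsets. *Proc. SODA*; arXiv:1804.01366.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* 49.

Krauthgamer, R., Lee, J. R., Mendel, M. and Naor, A. (2005). Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis* 15.

Levi, R., Magnanti, T., Muckstadt, J., Segev, D. and Zarybnisky, E. (2014). Maintenance scheduling for modular systems: modeling and algorithms. *Naval Research Logistics* 61.

Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society* 9.

Nicolai, R. P. and Dekker, R. (2008). Optimal maintenance of multi-component systems: a review. In *Complex System Maintenance Handbook*. Springer.

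Parada Puig, J. E. and Basten, R. J. I. (2015). Defining line replaceable units. *European Journal of Operational Research* 247.

Radner, R. and Jorgenson, D. W. (1963). Opportunistic replacement of a single part in the presence of several monitored parts. *Management Science* 10.

Raghavendra, P. and Steurer, D. (2010). Graph expansion and the unique games conjecture. *Proc. STOC*.

Raghavendra, P., Steurer, D. and Tulsiani, M. (2012). Reductions between expansion problems. *Proc. CCC*; arXiv:1011.2586.

Roundy, R. (1985). 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31.

Sun, T., Zhao, Q., Luh, P. B. and Tomastik, R. N. (2008). Optimization of joint replacement policies for multipart systems by a rollout framework. *IEEE Transactions on Automation Science and Engineering* 5.

Thomas, L. C. (1986). A survey of maintenance and replacement models for maintainability and reliability of multi-item systems. *Reliability Engineering* 16.
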